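\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\bR{\mathbb{R}}
\newcommand\cC{\mathcal{C}}
\newcommand\cK{\mathcal{K}}
\newcommand\cU{\mathcal{U}}
\newcommand\op{\mathrm{op}}
\newcommand{\ls}{\langle}
\newcommand{\rs}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A note on the best stability that RED algorithms can reach\\ in $n$ iterations under minimal hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies low-dimensional recovery when $A^TA$ has restricted isometry constant $\delta$ and the prior is a restricted $\beta$-Lipschitz projection, with $\beta>1$, $\delta\beta<1$ and no orthogonality assumption. In large dimension, any algorithm that uses the operator and the prior as black boxes and applies $A^T$ at most $n\leq\|A\|_\op/4$ times amplifies worst-case noise by at least $\sqrt{1-\beta^{-2}}\,\|A\|_\op/(2n-1)$. For model error, the bound is of order $\|A\|_\op^2/n^2$. Both bounds are exact up to an additive constant when $\delta=0$. In general, a modified regularization-by-denoising (RED) algorithm with varying parameters attains them, up to factors depending on $\delta,\beta$ and a geometrically decaying term. RED can thus reach stability constants that do not depend on $\|A\|_\op$, while generalized projected gradient descent started at $0$ cannot, whatever its step sizes. This answers a question of Traonmilin and Aujol.
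\end{abstract}

\section{Introduction}

Let $A\in\bR^{m\times N}$ and let $\Sigma\subset\bR^N$ be a model set. We observe
\begin{equation}
y=A\hat x+e,\qquad \hat x=\bar x+d,\qquad \bar x\in\Sigma,
\end{equation}
where $e$ is the noise and $d$ is the model error. The prior is available through a generalized projection $P$ onto $\Sigma$, typically a denoiser. Generalized projected gradient descent (GPGD) is the iteration
\begin{equation}\label{eq:GPGD}
x_{n+1}=P(x_n)-\mu A^T(AP(x_n)-y).
\end{equation}
Rescale $A$ and $y$ so that the reference step is $\mu=1$, and let $\Lambda\geq\|A\|_\op^2$. Suppose that $A^TA$ has restricted isometry constant $\delta$, that $P$ is restricted $\beta$-Lipschitz and that $\delta\beta<1$. By \cite{TAG,JTN} and \cite[Theorem 3.1]{JTA},
\begin{equation}\label{eq:known}
\|x_n-\bar x\|_2\leq(\delta\beta)^n\|x_0-\bar x\|_2+\frac{\sqrt\Lambda\,\|e\|_2+\Lambda\|d\|_2}{1-\delta\beta}.
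\end{equation}

Traonmilin and Aujol \cite{TA} examine in this framework the classical RED iterations \cite{REM,RS}
\begin{equation}\label{eq:RED}
x_{n+1}=x_n-\mu A^T(Ax_n-y)-\lambda(x_n-P(x_n)),
\end{equation}
and they introduce the modified RED iterations
\begin{equation}\label{eq:modRED}
z_n=(1-\lambda)x_n+\lambda P(x_n),\qquad x_{n+1}=z_n-\mu A^T(Az_n-y).
\end{equation}
For $d=0$ and $P$ uniformly close to the orthogonal projection, they obtain for \eqref{eq:modRED} the rate $r=\delta\beta+|1-\lambda|\|I-A^TA\|_\op$ and the noise term $\|A^Te\|_2/(1-r)$. Neither is better than for GPGD. They leave open the stability of RED without the orthogonality assumption, and they ask whether there is a set-up in which RED should be preferred to GPGD.

In the worst case, the noise terms above are of order $\sqrt\Lambda\|e\|_2$, and $\Lambda$ is not controlled by $\delta$ and $\beta$. For $k$-sparse vectors, $\|A\|_\op^2$ can be as large as $1+\delta\sqrt{N/(2k)}$. We determine how far this dependence on $\Lambda$ can be reduced when $\beta>1$, $\delta\beta<1$ and nothing else is assumed. In the following summary, implicit constants depend only on $\delta$ and $\beta$.
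\begin{itemize}
\item After $n$ products by $A^T$, every black-box algorithm amplifies noise by a factor of order at least $1+\sqrt\Lambda/n$, and model error by a factor of order at least $1+\Lambda/n^2$, on some instance of large dimension (Section~\ref{sec:lower}).
\item Modified RED with varying parameters attains both orders, up to a geometrically decaying term. For $\delta=0$ we also find the exact leading constants (Section~\ref{sec:upper}).
\item GPGD started at $0$ keeps the factors $\sqrt\Lambda$ and $\Lambda$ on some instances, for all step sizes. RED with constant parameters can remove them, and its best rate is then $1-\Theta(1/\Lambda)$. With momentum, classical RED removes them at the optimal rate $1-\Theta(1/\sqrt\Lambda)$ (Section~\ref{sec:constant}).
\end{itemize}

The closest earlier result is \cite[Theorem 3.1]{JTA}, in which $A^T$ may be replaced by another back-projection. The pseudo-inverse, used in \cite{TG}, removes $\Lambda$ from the model error term, but it requires solving a linear system at each step. Polynomial preconditioners are a known substitute \cite{Iyer}. Our lower bound shows how many products any such device needs. Recovery by plug-and-play and RED methods is also studied in \cite{LAWK}, under a global Lipschitz condition on the residual of the denoiser.

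Several of our tools are classical. Lower bounds through Krylov spaces and Chebyshev alternation are due to Nemirovski \cite{Nem}, and our treatment of randomized algorithms follows the idea of the block Krylov reduction of \cite{Chewi}. Chebyshev steps, semi-iterative regularization, momentum and anchored iterations come from \cite{Young}, \cite{Hanke}, \cite{Polyak} and \cite{Halpern} respectively.

\section{Notations}

The first two definitions are those of \cite{TAG,TA}. We write $B=A^TA$, and we call secants the elements of $\Sigma-\Sigma$. A set is homogeneous if it is stable under multiplication by real numbers.

\begin{definition}
The restricted isometry constant $\delta_\Sigma(B)$ is the smallest $\delta$ such that $\|(I-B)w\|_2\leq\delta\|w\|_2$ for every secant $w$.
\end{definition}

\begin{definition}[Restricted Lipschitz projection]
A generalized projection is a map $P:\bR^N\to\Sigma$. It is restricted $\beta$-Lipschitz if $\|P(z)-x\|_2\leq\beta\|z-x\|_2$ for all $z\in\bR^N$ and $x\in\Sigma$.
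\end{definition}

If $P$ is set-valued, our upper bounds hold for any choice of its values. Throughout, we fix $\beta>1$, $0\leq\delta<1/\beta$ and $\Lambda\geq2$, and we set
\begin{equation}
\rho=\delta\beta,\qquad\gamma=1-\rho,\qquad s=\sqrt{1-\beta^{-2}}.
\end{equation}

\begin{definition}[Admissible triples]
The class $\cC(\delta,\beta,\Lambda)$ consists of the triples $(A,\Sigma,P)$, in all dimensions, such that $\delta_\Sigma(B)\leq\delta$, $\|A\|_\op^2\leq\Lambda$ and $P$ is a restricted $\beta$-Lipschitz generalized projection onto $\Sigma$.
\end{definition}

For such a triple, every secant $w$ satisfies
\begin{equation}\label{eq:secant}
\|Bw\|_2\leq2\|w\|_2,\qquad\|Aw\|_2=\|B^{1/2}w\|_2\leq\sqrt2\|w\|_2.
\end{equation}

\begin{definition}[Black-box algorithm]
A black-box algorithm of cost $n$ receives $y$, the dimensions and $\delta,\beta,\Lambda$. It makes at most $Q$ adaptive calls to the maps $A$, $A^T$ and $P$, of which at most $n$ are calls to $A^T$, and returns a vector $x_{\rm out}$. The number $Q$ is arbitrary but independent of the dimensions. Between calls, any measurable computation is allowed, including a randomized one.
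\end{definition}

Running $n$ iterations of \eqref{eq:GPGD}, \eqref{eq:RED} or \eqref{eq:modRED} has cost $n$. We measure the error with respect to $\bar x$. It differs from the error with respect to $\hat x$ by at most $\|d\|_2$. Let
\begin{equation}
a_n=\frac{\sqrt\Lambda}{2n-1},\qquad b_n=\frac\Lambda n\tan\frac\pi{4n},\qquad\text{so that}\quad\frac\pi4\frac\Lambda{n^2}\leq b_n\leq\frac\Lambda{n^2}.
\end{equation}
The two kinds of perturbation are treated together with the following convention:
\begin{center}
\begin{tabular}{lllll}
case (N), noise: & $d=0$, & $g=e$, & $\alpha=1/2$, & $\Gamma=a_n$;\\
case (M), model error: & $e=0$, & $g=d$, & $\alpha=1$, & $\Gamma=b_n$.
\end{tabular}
\end{center}
In both cases, $\Gamma\geq2$ as soon as $n\leq\sqrt\Lambda/4$.

\section{A lower bound for all black-box algorithms}\label{sec:lower}

A restricted Lipschitz projection may return $0$ on every vector that is weakly correlated with the model.

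\begin{lemma}\label{lem:cone}
Let $P$ be a restricted $\beta$-Lipschitz generalized projection onto a homogeneous set $\Sigma$.
\begin{enumerate}
\item[(a)] If $P(z)=0$, then $\|z-x\|_2\geq\|x\|_2/\beta$ for all $x\in\Sigma$.
\item[(b)] Let $D\subset\bR^N$ satisfy $|\ls z,x\rs|\leq s\|z\|_2\|x\|_2$ for all $z\in D$ and $x\in\Sigma$. The map equal to $0$ on $D$ and to $P$ elsewhere is restricted $\beta$-Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definition. For (b), if $z\in D$ and $x\in\Sigma$, then
\[
\|z-x\|_2^2\geq\|z\|_2^2-2s\|z\|_2\|x\|_2+\|x\|_2^2\geq(1-s^2)\|x\|_2^2=\beta^{-2}\|x\|_2^2.\qedhere
\]
\end{proof}

This behaviour does not require a discontinuous denoiser. Let $\Sigma=\bR v$ with $\|v\|_2=1$, let $z_\perp=z-\ls z,v\rs v$, and define
\begin{equation}\label{eq:blind}
P(z)=\mathrm{sign}(\ls z,v\rs)\left(|\ls z,v\rs|-\sqrt{\beta^2-1}\,\|z_\perp\|_2\right)_+v.
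\end{equation}
This is soft thresholding at a level proportional to the estimated noise $\|z_\perp\|_2$. It fixes $\Sigma$, it is globally $\beta$-Lipschitz by the Cauchy--Schwarz inequality, and it vanishes exactly when $|\ls z,v\rs|\leq s\|z\|_2$.

Such a prior reveals nothing until the algorithm has built, from $y$ and $A$ alone, a vector well correlated with $\Sigma$. The next lemma measures how many products this takes.

\begin{lemma}\label{lem:cheb}
In case (N) or (M), suppose $\Gamma\geq2$. There are a polynomial $p$ of degree $n-1$ and points $2\leq t_1<\dots<t_n=\Lambda$ with the following properties.
\begin{enumerate}
\item[(a)] $t_i^\alpha p(t_i)=(-1)^{i-1}\Gamma$ for all $i$, and $|p(t)|\leq\min(1,\Gamma t^{-\alpha})$ on $(0,\Lambda]$.
\item[(b)] $p(t)=\prod_{j<n}(1-t/r_j)$ with $r_j\in(t_j,t_{j+1})$ and $\sum_j1/r_j\leq1/(\pi\Gamma)$. In particular, $5/6\leq p(1)\leq1$ and $\Gamma/p(1)\leq\Gamma+1/2$.
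\item[(c)] There are weights $\omega_i>0$ of sum $1$ such that $\Gamma^2q(1)^2\leq\sum_i\omega_it_i^{2\alpha}q(t_i)^2$ for every polynomial $q$ of degree less than $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (N), write $t=\Lambda\sin^2\theta$ with $\theta\in[0,\pi/2]$, and set
\[
p(t)=\frac{\sin((2n-1)\theta)}{(2n-1)\sin\theta}.
\]
Let $t_i$ correspond to $\theta=(2i-1)\pi/(4n-2)$. Expanding at $0$ gives $p(0)=1$ and $-p'(0)=((2n-1)^2-1)/(6\Lambda)\leq1/(6\Gamma^2)\leq1/(\pi\Gamma)$.

In case (M), let $c=\cos\frac\pi{2n}$ be the largest zero of the Chebyshev polynomial $T_n$, and set
\[
tp(t)=-\Gamma\,T_n\big(c-(1+c)t/\Lambda\big).
\]
Let $t_i$ be the point where the argument of $T_n$ equals $\cos(i\pi/n)$. Since $(1+c)T_n'(c)=n\cot\frac\pi{4n}$, we have $p(0)=1$. The Chebyshev differential equation gives $T_n''(c)/T_n'(c)=c/(1-c^2)$, hence
\[
-p'(0)=\frac c{2\Lambda(1-c)}=\frac1{2n\Gamma}\cot\frac\pi{2n}\leq\frac1{\pi\Gamma}.
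\]

In both cases, $t^\alpha|p(t)|\leq\Gamma$ on $[0,\Lambda]$, with alternating extreme values at the $t_i$. The alternation locates all the roots $r_j$, and $\sum_j1/r_j=-p'(0)$. Then $p(1)\geq1-1/(\pi\Gamma)$, which gives (b). On $[0,t_1]$ we have $0<p\leq1$. In particular $t_1^\alpha\geq\Gamma\geq2$, and (a) follows.

Let $\ell_i$ be the Lagrange basis of the points $t_i$. Since $1<t_1$, the sign of $\ell_i(1)$ is $(-1)^{i-1}$, so $p(1)=\sum_i|\ell_i(1)|\Gamma t_i^{-\alpha}$. Set $\omega_i=|\ell_i(1)|\Gamma t_i^{-\alpha}/p(1)$. Interpolating $q$ gives $\Gamma|q(1)|\leq p(1)\sum_i\omega_it_i^\alpha|q(t_i)|$, and (c) follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{th:lower}
In case (N) or (M), suppose $\Gamma\geq2$, and let $\varepsilon\in(0,1)$. Let $\Sigma_0\subset\bR^{N_0}$ be a homogeneous set that contains a nonzero vector and admits a restricted $\beta$-Lipschitz generalized projection. For every black-box algorithm of cost $n$, there are a triple $(A,\Sigma,P)\in\cC(\delta,\beta,\Lambda)$, a signal $\bar x\in\Sigma$ and a perturbation $g\neq0$ such that, with probability at least $1-\varepsilon$,
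\begin{equation}\label{eq:lower}
\|x_{\rm out}-\bar x\|_2\geq\frac{\|\bar x\|_2}\beta=(1-\varepsilon)\frac{s\,\Gamma}{\sqrt{1-\rho^2}}\,\|g\|_2.
\end{equation}
The set $\Sigma$ is an isometric copy of $\Sigma_0$ in a space of large dimension. If $\Sigma_0$ is a line, $P$ can be taken of the form \eqref{eq:blind}.
\end{theorem}
\begin{proof}
\emph{Step 1: a reference instance.} Take $t_i,\omega_i$ from Lemma~\ref{lem:cheb}, and set $t_{-1}=0$, $t_0=1$. Let $\bR^N=E_{-1}\oplus E_0\oplus\dots\oplus E_n$ be an orthogonal sum of spaces of a large dimension $M$, chosen in Step 4. Let $B_*$ act as multiplication by $t_i$ on $E_i$, and let $A_*=B_*^{1/2}$.

Choose linear isometries $\iota_{-1}:\bR^{N_0}\to E_{-1}$ and $\iota_0:\bR^{N_0}\to E_0$, and set
\[
\iota=\delta\iota_{-1}+\sqrt{1-\delta^2}\,\iota_0,\qquad\Sigma_*=\iota\Sigma_0.
\]
The map $\iota$ is an isometry and $(I-B_*)\iota=\delta\iota_{-1}$, so $\delta_{\Sigma_*}(B_*)=\delta$. If $P_0$ is the given projection onto $\Sigma_0$, then $z\mapsto\iota P_0(\iota^Tz)$ is restricted $\beta$-Lipschitz. Let $P_*$ be this map, replaced by $0$ on
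\[
D=\{z:\|\iota^Tz\|_2\leq s\|z\|_2\}.
\]
By Lemma~\ref{lem:cone}, $(A_*,\Sigma_*,P_*)\in\cC(\delta,\beta,\Lambda)$. For a line we may take \eqref{eq:blind} instead, since it also vanishes on $D$.

Choose unit vectors $v_0\in\Sigma_0$ and $f_i\in E_i$ for $1\leq i\leq n$, and set
\[
g_*=\sum_{i=1}^n\sqrt{\omega_i}f_i,\qquad\bar x_*=R\,\iota v_0,\qquad R=(1-\varepsilon)\Gamma\sqrt{\frac{\beta^2-1}{1-\rho^2}}.
\]
As $\|g_*\|_2=1$, the equality in \eqref{eq:lower} holds. Let $y_*$ be the corresponding observation.

\emph{Step 2: the Krylov space lies strictly inside $D$.} Let $\cK_j=\{q(B_*)A_*y_*:\deg q<j\}$, with $\cK_0=\{0\}$, and let $R'=R\sqrt{1-\delta^2}$. In both cases,
\[
A_*y_*=R'\iota_0v_0+\sum_{i=1}^n\sqrt{\omega_i}\,t_i^\alpha f_i.
\]
For $x=q(B_*)A_*y_*\in\cK_n$, we have $\|\iota^Tx\|_2^2=(1-\delta^2)R'^2q(1)^2$. Lemma~\ref{lem:cheb}(c) gives $\|x\|_2^2\geq(R'^2+\Gamma^2)q(1)^2$. Since $R'\leq R$,
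\begin{equation}\label{eq:krylov}
\|\iota^Tx\|_2\leq c_*\|x\|_2,\qquad c_*^2:=\frac{(1-\delta^2)R^2}{R^2+\Gamma^2}<\frac{(1-\delta^2)(\beta^2-1)}{\beta^2-\rho^2}=s^2.
\end{equation}

\emph{Step 3: random rotations.} Let $U,V$ be independent Haar orthogonal matrices, and consider
\[
A=VA_*U^T,\quad\Sigma=U\Sigma_*,\quad P(z)=UP_*(U^Tz),\quad\bar x=U\bar x_*,\quad y=Vy_*.
\]
The perturbation is $Vg_*$ in case (N) and $Ug_*$ in case (M). Fix the random seed of the algorithm, and consider the simulated run in which every call to $P$ is answered by $0$.

We sample $U$ and $V$ only as they are needed. At each time, $U$ has been revealed on a subspace $X$ and $V$ on a subspace $Y$, starting from $X=\{0\}$ and $Y=\bR y_*$. Conditionally on the past, their restrictions to $X^\perp$ and $Y^\perp$ are independent uniform isometries onto $(UX)^\perp$ and $(VY)^\perp$. Let $G_1,\dots,G_{Q+1}$ be independent standard Gaussian vectors.
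\begin{itemize}
\item To evaluate $U^Tz$ with $z\notin UX$, take an unused $G_l$. Send the normalized component of $z$ orthogonal to $UX$ to the normalized component of $G_l$ orthogonal to $X$. This replaces $X$ by $X+\bR G_l$.
\item To evaluate $Ux$ with $x\notin X$, draw its image with separate randomness. This replaces $X$ by $X+\bR x$.
\end{itemize}
We do the same for $V$. We also evaluate $U^T$ on each argument of $P$ and on $x_{\rm out}$. Each call, and the output, uses at most one $G_l$.

Let $Z$ be the span of the components of all the $G_l$ in all the $E_i$. It contains the $G_l$ and is invariant under $A_*$. After $j$ calls to $A^T$,
\begin{equation}
X\subset\cK_j+Z,\qquad Y\subset\bR y_*+A_*\cK_j+Z.
\end{equation}
Indeed, apart from the vectors $G_l$, a call to $A$ adds to $Y$ a vector of $A_*X\subset A_*\cK_j+Z$. A call to $A^T$ adds to $X$ a vector of $A_*Y\subset\bR A_*y_*+B_*\cK_j+Z=\cK_{j+1}+Z$. Hence $U^T$ maps $x_{\rm out}$ and all the arguments of $P$ into $\cK_n+Z$.

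\emph{Step 4: conclusion.} Let $F$ be spanned by the ranges of $\iota_{-1},\iota_0$ and by $f_1,\dots,f_n$. It contains $\cK_n$ and the range of $\iota$. Let $\vartheta$ be the Frobenius norm of the product of the orthogonal projections onto $Z$ and $F$. The space $Z$ is the sum of the spaces $Z\cap E_i$, each of which is a uniform random subspace of $E_i$ of dimension at most $Q+1$. Therefore
\[
\mathbb E\,\vartheta^2\leq(2N_0+n)(Q+1)/M.
\]
For $x\in\cK_n$ and $\zeta\in Z$, we have $\|\iota^T\zeta\|_2\leq\vartheta\|\zeta\|_2$ and $\|x+\zeta\|_2^2\geq(1-\vartheta)(\|x\|_2^2+\|\zeta\|_2^2)$. If $\vartheta<1$, then \eqref{eq:krylov} gives
\[
\|\iota^T(x+\zeta)\|_2^2\leq\frac{c_*^2+\vartheta^2}{1-\vartheta}\|x+\zeta\|_2^2.
\]
Since $c_*<s$, Markov's inequality shows that, for $M$ large, $\cK_n+Z\subset D$ with probability at least $1-\varepsilon$. On this event every simulated answer is correct, so the simulated run is the true run, and $P(x_{\rm out})=0$. Lemma~\ref{lem:cone}(a) then gives \eqref{eq:lower}. The choice of $M$ does not depend on the seed. By Fubini's theorem, there is a fixed pair $(U,V)$ for which \eqref{eq:lower} holds with probability at least $1-\varepsilon$ over the seed.
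\end{proof}

An amplification of order $1$ remains for every $n$. Indeed, if $\Sigma=\bR v$ and $A=I$, then $y=0$ is produced by both signals $\bar x=\pm v$, with $g=\mp v$.

Theorem~\ref{th:lower} limits every guarantee that has the form of those in \cite{JTN,TA}.

\begin{corollary}\label{cor:rate}
Consider a deterministic method started at $x_0=0$ whose $n$-th iterate is computed by a black-box algorithm of cost $n$. Let $C_0,C\geq1$ and $\kappa\in(0,1)$. Suppose that
\begin{equation}\label{eq:guarantee}
\|x_n-\hat x\|_2\leq C_0\kappa^n\|x_0-\hat x\|_2+C\|e\|_2
\end{equation}
for all triples in $\cC(\delta,\beta,\Lambda)$, all $\hat x\in\Sigma$, all $e$ and all $n$. Then
\begin{equation}
C\geq\frac{s\,(1-\kappa)\sqrt\Lambda}{16\log(2\beta C_0)}.
\end{equation}
\end{corollary}
\begin{proof}
The claim is clear if $s\sqrt\Lambda<8C$. Otherwise, let $n=\lfloor s\sqrt\Lambda/(8C)\rfloor\geq s\sqrt\Lambda/(16C)$, so that $a_n\geq4C/s\geq2$. Theorem~\ref{th:lower} with $\varepsilon=1/2$ gives an instance with $\|x_n-\hat x\|_2\geq\|\hat x\|_2/\beta\geq2C\|e\|_2>0$. Hence $C_0\kappa^n\geq1/(2\beta)$, and $n(1-\kappa)\leq\log(2\beta C_0)$.
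\end{proof}

So, under the minimal hypotheses, the constants $C_0$, $\kappa$ and $C$ cannot all be independent of $\|A\|_\op$.

The absence of an orthogonality assumption is essential here. Suppose, as in the theorem of \cite{TA}, that $P$ is within uniform distance $\eta$ of the orthogonal projection $P_\Sigma^\perp$. The secant $w=P_\Sigma^\perp(z)-\bar x$ satisfies $\|w\|_2^2\leq2\ls w,z-\bar x\rs$. For GPGD with $\mu=1$ and $\delta<1/2$, this standard inequality gives
\[
\|P(x_{n+1})-\bar x\|_2\leq2\delta\|P(x_n)-\bar x\|_2+3\|e\|_2+3\|d\|_2+\eta,
\]
in which $\Lambda$ does not appear.

\section{Optimality of a modified RED algorithm with varying parameters}\label{sec:upper}

We now let $\lambda$ and $\mu$ in \eqref{eq:modRED} depend on the iteration.

\begin{theorem}\label{th:schedule}
Let $n,J\geq1$. There is a schedule of at most $n+J$ pairs $(\lambda_i,\mu_i)\in\{0,1\}\times(0,\infty)$, depending only on $n,J,\rho,\Lambda$, with the following property. For every triple in $\cC(\delta,\beta,\Lambda)$ and all $\bar x\in\Sigma$, $x_0$, $e$, $d$, the last iterate $x_{\rm out}$ of \eqref{eq:modRED} satisfies
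\begin{equation}
\|x_{\rm out}-\bar x\|_2\leq\rho^J\|x_0-\bar x\|_2+\frac{11}\gamma\left(1+\frac{\sqrt\Lambda}{\gamma n}\right)\|e\|_2+\frac{33}\gamma\left(1+\frac\Lambda{\gamma^2n^2}\right)\|d\|_2.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: a filter that preserves the restricted isometry constant.} Let $k$ satisfy $b_k\geq2$. Take $p$ from Lemma~\ref{lem:cheb} in case (M), with $k$ in place of $n$, and set $\psi(t)=tp(t)/p(1)$. We claim that
\begin{equation}\label{eq:filter}
|1-\psi(t)|\leq|1-t|\qquad\text{for }t\in[0,\Lambda].
\end{equation}
On $[0,t_1]$, the function $\psi$ increases because $T_k$ increases on $[\cos(\pi/k),1]$. Moreover, $\psi(t)/t$ is nonincreasing there and $\psi(1)=1$. So $\psi(t)$ lies between $1$ and $t$.

Now let $t\geq t_1\geq2$, so that $|\psi(t)|\leq\psi(t_1)\leq t_1$. If $\psi(t)\geq0$, then $|1-\psi(t)|\leq\max(1,t-1)=t-1$. If $\psi(t)<0$, then $t>r_1\geq\pi b_k$, and $1-\psi(t)\leq b_k+3/2\leq\pi b_k-1\leq t-1$. This proves \eqref{eq:filter}.

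\emph{Step 2: one block of iterations.} We have $\psi(0)=0$, and the values $\psi(t_i)$ are alternately above $1$ and below $-1$. Hence $1-\psi$ has $k$ positive roots, and $1-\psi(t)=\prod_{i=1}^k(1-\mu_it)$ with $\mu_i>0$.

Run $k$ iterations of \eqref{eq:modRED} with these steps, taking $\lambda=1$ in the first and $\lambda=0$ in the others. This block maps $x$ to $x'=P(x)-p(1)^{-1}p(B)A^T(AP(x)-y)$, which is a generalized back-projection step in the sense of \cite{JTA}. Thus
\[
x'-\bar x=(I-\psi(B))(P(x)-\bar x)+\psi(B)d+p(1)^{-1}p(B)A^Te.
\]
By \eqref{eq:filter}, $\|(I-\psi(B))w\|_2\leq\|(I-B)w\|_2$ for all $w$. By Lemma~\ref{lem:cheb}, $t|p(t)|\leq b_k$ and $tp(t)^2\leq b_k$ on $[0,\Lambda]$. We obtain
\begin{equation}\label{eq:block}
\|x'-\bar x\|_2\leq\rho\|x-\bar x\|_2+\tfrac65\left(\sqrt{b_k}\|e\|_2+b_k\|d\|_2\right).
\end{equation}

\emph{Step 3: the lengths of the blocks.} The sequence $b_k$ decreases from $b_1=\Lambda\geq2$ to $0$. Let $k_{\max}$ be the last index with $b_k\geq2$. Then $b_{k_{\max}}\leq\frac{16}\pi b_{k_{\max}+1}<11$. Let $\theta=1-\gamma/3$, so that $\rho\leq\theta^3$, and set
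\[
k_j=\min\left(\lceil n(1-\theta)\theta^j\rceil,k_{\max}\right),\qquad0\leq j<J.
\]
Run blocks of lengths $k_{J-1},\dots,k_0$, in this order. Their total length is at most $n+J$. Since $b_{k_j}\leq\max\big(11,9\Lambda\theta^{-2j}/(\gamma n)^2\big)$,
\[
\sum_j\rho^j\sqrt{b_{k_j}}\leq\frac{\sqrt{11}}\gamma+\frac{9\sqrt\Lambda}{\gamma^2n},\qquad\sum_j\rho^jb_{k_j}\leq\frac{11}\gamma+\frac{27\Lambda}{\gamma^3n^2}.
\]
Iterating \eqref{eq:block} concludes the proof.
\end{proof}

With $J=n$, the cost is at most $2n$, the initial error is multiplied by $(\delta\beta)^n$, and both perturbation terms have the order of Theorem~\ref{th:lower}. The schedule does not use $\|e\|_2$ or $\|d\|_2$.

The leading constant $s\Gamma$ is reached by a final pass of classical RED for the pure denoising problem, which does not call $A$.

\begin{theorem}\label{th:sharp}
In case (N) or (M), suppose $\Gamma\geq2$. Take $p$ from Lemma~\ref{lem:cheb} and let $q=p/p(1)$. For a triple in $\cC(\delta,\beta,\Lambda)$ and any $x_0$, set
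\begin{equation}
z_0=P(x_0)-q(B)A^T(AP(x_0)-y),\qquad z_{j+1}=s^2z_0+\beta^{-2}P(z_j).
\end{equation}
Computing $z_j$ has cost $n$. As soon as $\beta^j\geq2\Gamma+1$,
\begin{equation}
\|z_j-\bar x\|_2\leq10\rho\|x_0-\bar x\|_2+(s\Gamma+6)\|g\|_2.
\end{equation}
\end{theorem}
\begin{proof}
The cost is $n$ because $q$ has degree $n-1$. By Lemma~\ref{lem:cheb}, $|q|\leq6/5$ on $[0,\Lambda]$ and $|q'|\leq1/5$ on $[0,3]$. Separating $t\leq3$ from $t\geq3$, we get $|1-q(t)|\leq\frac{11}{10}|1-t|$ on $[0,\Lambda]$. Hence
\[
|1-tq(t)|\leq|1-t||q(t)|+|1-q(t)|\leq3|1-t|.
\]

Let $\Delta=3\rho\|x_0-\bar x\|_2$ and
\[
\zeta=z_0-\bar x=(I-Bq(B))(P(x_0)-\bar x)+q(B)A^T(e+Ad).
\]
The first term has norm at most $\Delta$, and the second at most $(\Gamma+1/2)\|g\|_2$. By \eqref{eq:secant}, the inner product of the second term with a secant $w$ is at most $\frac{12}5\|g\|_2\|w\|_2$ in absolute value. Let $\chi\in[0,\|\zeta\|_2]$ be the smallest number such that $|\ls\zeta,w\rs|\leq\chi\|w\|_2$ for all secants. We have shown that
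\begin{equation}\label{eq:chi}
\|\zeta\|_2\leq\Delta+(\Gamma+\tfrac12)\|g\|_2,\qquad\chi\leq\Delta+\tfrac{12}5\|g\|_2.
\end{equation}

Since $z_{j+1}-\bar x=s^2\zeta+\beta^{-2}(P(z_j)-\bar x)$, expanding the squared norm gives $\|z_{j+1}-\bar x\|_2\leq f(\|z_j-\bar x\|_2)$, where
\[
f(u)=\sqrt{(u/\beta+s^2\chi)^2+s^4(\|\zeta\|_2^2-\chi^2)}.
\]
On $[0,\infty)$, the function $f$ is increasing and $1/\beta$-Lipschitz. Its fixed point satisfies $u^2=s^2\|\zeta\|_2^2+2\chi u/\beta$, so it is at most $s\|\zeta\|_2+2\chi$. Consequently,
\[
\|z_j-\bar x\|_2\leq(s+\beta^{-j})\|\zeta\|_2+2\chi.
\]
With \eqref{eq:chi} and $\beta^j\geq2\Gamma+1\geq5$, the right-hand side is at most $3.2\,\Delta+(s\Gamma+5.8)\|g\|_2$.
\end{proof}

For $\delta=0$ and $\Gamma\geq2$, Theorems~\ref{th:lower} and~\ref{th:sharp} place the best worst-case amplification at cost $n$ in the interval $[s\Gamma,s\Gamma+6]$. Up to this additive constant, it equals
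\begin{equation}
\sqrt{1-\beta^{-2}}\,\frac{\sqrt\Lambda}{2n-1}\quad\text{for noise},\qquad\sqrt{1-\beta^{-2}}\,\frac\Lambda n\tan\frac\pi{4n}\quad\text{for model error}.
\end{equation}

\section{On GPGD and RED with constant parameters}\label{sec:constant}

Let $\Sigma$ be homogeneous and span $\bR^N$. The atomic norm of its secant set can be written
\[
\|z\|_{\Sigma-\Sigma}=\inf\Big\{\sum_i\|w_i\|_2:z=\sum_iw_i,\ w_i\in\Sigma-\Sigma\Big\}.
\]
The constant $C_\Sigma=\max_{\|z\|_2=1}\|z\|_{\Sigma-\Sigma}$ appears in \cite[Section 4]{TA} as a possible obstacle to the analysis of RED. It turns out to govern the worst-case stability of GPGD.

\begin{theorem}\label{th:GPGD}
Let $\Sigma$ be homogeneous, span $\bR^N$ and admit a restricted $\beta$-Lipschitz generalized projection. Suppose $C_\Sigma\geq2/s$ and $\Lambda=1+\delta C_\Sigma$.
\begin{enumerate}
\item[(a)] Every $A$ with $\delta_\Sigma(A^TA)\leq\delta$ satisfies $\|A\|_\op^2\leq\Lambda$.
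\item[(b)] There are $A$ and $P$ with $(A,\Sigma,P)\in\cC(\delta,\beta,\Lambda)$ and the following property. In case (N) or (M), for every $\bar x\in\Sigma$, there is a perturbation $g$ such that GPGD started at $0$, with any sequence of real step sizes, satisfies for all $n$
\begin{equation}
P(x_n)=0,\qquad\|x_n-\bar x\|_2\geq\frac{\|\bar x\|_2}\beta=\frac s{2\beta}\Lambda^\alpha\|g\|_2.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The triangle inequality gives $\|(I-B)z\|_2\leq\delta\|z\|_{\Sigma-\Sigma}\leq\delta C_\Sigma\|z\|_2$, which proves (a).

For (b), take a unit vector of atomic norm $C_\Sigma$ and a norming functional at this vector. This functional has Euclidean norm at least $C_\Sigma$. Normalizing it gives a unit vector $\nu$ with $|\ls\nu,w\rs|\leq\|w\|_2/C_\Sigma$ for all secants $w$. Let $A=(I+\delta C_\Sigma\nu\nu^T)^{1/2}$, so that $\delta_\Sigma(B)\leq\delta$. Let $D$ be the set of all $z$ such that $|\ls z,x\rs|\leq s\|z\|_2\|x\|_2$ for every $x\in\Sigma$. By Lemma~\ref{lem:cone}, we can choose $P$ equal to $0$ on $D$.

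Changing the sign of $\nu$ if necessary, suppose $\ls\nu,\bar x\rs\geq0$. Take $g=2s^{-1}\Lambda^{-\alpha}\|\bar x\|_2\,\nu$. Then $A^Ty=\bar x+c\nu$ with $c\geq2\|\bar x\|_2/s$, and $\|A^Ty\|_2\geq c$. For $x\in\Sigma\subset\Sigma-\Sigma$,
\[
|\ls A^Ty,x\rs|\leq(\|\bar x\|_2+c/C_\Sigma)\|x\|_2\leq sc\|x\|_2.
\]
Thus the line $\bR A^Ty$ is contained in $D$. By induction, every iterate lies on this line and $P(x_n)=0$. Lemma~\ref{lem:cone}(a) concludes.
\end{proof}

For $k$-sparse vectors with $2k\leq N$, the dual of the atomic norm is the Euclidean norm of the $2k$ largest entries, so $C_\Sigma=\sqrt{N/(2k)}$. For fixed $\delta>0$, GPGD can therefore amplify noise by a factor of order $(N/k)^{1/4}$ at every iteration. RED avoids this even with constant parameters, but it is then necessarily slow.

\begin{theorem}\label{th:constant}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\lambda=\gamma/(10\beta^2\Lambda)$. Take $\mu=(1-\lambda)/\Lambda$ in \eqref{eq:RED}, or $\mu=1/\Lambda$ in \eqref{eq:modRED}. For every triple in $\cC(\delta,\beta,\Lambda)$,
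\begin{equation}
\|x_n-\bar x\|_2\leq\left(1-\frac{\gamma^2}{40\beta^2\Lambda}\right)^n\|x_0-\bar x\|_2+\frac{6\beta}{\gamma^{3/2}}\|e\|_2+\frac6\gamma\|d\|_2.
\end{equation}
\item[(b)] There is a triple in $\cC(0,\beta,\Lambda)$ with the following property. If \eqref{eq:RED} or \eqref{eq:modRED}, with constant real $\lambda,\mu$, satisfies \eqref{eq:guarantee} with $\kappa\in(0,1)$ for all $\hat x\in\Sigma$, $x_0$, $e$ and $n$, then $\kappa\geq1-4/\Lambda$ or $C\geq s\sqrt\Lambda/8$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $W=I-B/\Lambda$. Let $H=I$ for classical RED and $H=W$ for modified RED. Set
\[
\xi=\mu\big(\lambda I+(1-\lambda)B/\Lambda\big)^{-1}A^T(e+Ad),\qquad h_n=x_n-\bar x-\xi,\qquad w_n=P(x_n)-\bar x.
\]
Both iterations read $h_{n+1}=(1-\lambda)Wh_n+\lambda Hw_n$. Since $\mu\leq1/\Lambda$ and $\lambda\leq1/10$,
\[
\|\xi\|_2\leq\frac{\|e\|_2}{2\sqrt{\lambda(1-\lambda)\Lambda}}+\frac{\|d\|_2}{1-\lambda}\leq\frac{2\beta}{\sqrt\gamma}\|e\|_2+2\|d\|_2.
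\]

Let $R\geq\max(\|h_n\|_2,2\|\xi\|_2/\gamma)$ and $\beta'=\beta(1+\gamma/2)$. Then $\|w_n\|_2\leq\beta'R$ and $\delta\beta'\leq1-\gamma/2$. Let $\nu$ be a unit vector and let $u=\|A\nu\|_2$. We have $\|W\nu\|_2\leq\ls\nu,W\nu\rs^{1/2}\leq1-u^2/(2\Lambda)$ and, by \eqref{eq:secant},
\[
\ls\nu,Hw_n\rs=\ls H\nu,(I-B)w_n\rs+\ls AH\nu,Aw_n\rs\leq(\delta+\sqrt2u)\beta'R.
\]
Maximizing over $u$ gives
\[
\begin{split}
\ls\nu,h_{n+1}\rs&\leq\Big[(1-\lambda)\Big(1-\frac{u^2}{2\Lambda}\Big)+\lambda\beta'(\delta+\sqrt2u)\Big]R\\
&\leq\Big[1-\frac{\lambda\gamma}2+\frac{\lambda^2\beta'^2\Lambda}{1-\lambda}\Big]R\leq\Big(1-\frac{\lambda\gamma}4\Big)R.
\end{split}
\]
By induction, $\|h_n\|_2\leq\max\big((1-\lambda\gamma/4)^n\|h_0\|_2,2\|\xi\|_2/\gamma\big)$. Therefore $\|x_n-\bar x\|_2\leq(1-\lambda\gamma/4)^n\|x_0-\bar x\|_2+3\|\xi\|_2/\gamma$, which proves (a).

(b) Take $A=\mathrm{diag}(0,1,\sqrt\Lambda)$, $v=(0,1,0)$, $\Sigma=\bR v$, and $P$ as in \eqref{eq:blind}. Let $K(t)=\lambda+\tau\mu t$, with $\tau=1$ for classical RED and $\tau=1-\lambda$ for modified RED. Wherever $P$ vanishes, the iteration is $x\mapsto(I-K(B))x+\mu A^Ty$.

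For $\hat x=0$ and $e=0$, the three coordinate axes are invariant, with multipliers $1-K(0)$, $1-\mu$ and $1-K(\Lambda)$. So \eqref{eq:guarantee} forces $\kappa\geq|1-\mu|$ and $K(0),K(\Lambda)\in(0,2)$. In particular $|\tau\mu|\Lambda<2$. If $|\tau|\geq1/2$, we get $\kappa\geq1-4/\Lambda$.

Otherwise $\lambda>1/2$, and $K(1)=(1-1/\Lambda)K(0)+K(\Lambda)/\Lambda>1/4$. Take $e=(0,0,1)$ and $\hat x=Rv$ with $R=\sqrt{(\beta^2-1)\Lambda}/8$. The point
\[
x=\mu K(B)^{-1}A^Ty=\mu\big(0,R/K(1),\sqrt\Lambda/K(\Lambda)\big)
\]
satisfies $P(x)=0$, so it is a fixed point. Starting from it and letting $n\to\infty$ in \eqref{eq:guarantee}, we get $C\geq\|x-\hat x\|_2\geq R/\beta=s\sqrt\Lambda/8$.
\end{proof}

The rate $1-\Theta(1/\Lambda)$ falls short of the limit set by Corollary~\ref{cor:rate}. Adding momentum to classical RED closes the gap, still without any convexity or continuity assumption on the prior.

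\begin{theorem}\label{th:momentum}
Let $\sigma=\gamma/(6\beta\sqrt\Lambda)$, $\lambda=\sigma^2$ and $\mu=2(1-\sigma)/\Lambda$. With $x_{-1}=x_0$, consider
\begin{equation}
x_{n+1}=x_n-\mu A^T(Ax_n-y)-\lambda(x_n-P(x_n))+(1-\sigma)^2(x_n-x_{n-1}).
\end{equation}
For every triple in $\cC(\delta,\beta,\Lambda)$,
\begin{equation}
\|x_n-\bar x\|_2\leq\frac3\gamma\left(1-\frac{\gamma^2}{48\beta\sqrt\Lambda}\right)^n\|x_0-\bar x\|_2+\frac{25\beta}{\gamma^2}\|e\|_2+\frac5\gamma\|d\|_2.
\end{equation}
\end{theorem}
\begin{proof}
Let $\xi=\mu(\lambda I+\mu B)^{-1}A^T(e+Ad)$, so that
\[
\|\xi\|_2\leq\tfrac12\sqrt{\mu/\lambda}\,\|e\|_2+\|d\|_2\leq\frac{5\beta}\gamma\|e\|_2+\|d\|_2.
\]
Define $W,h_n,w_n$ as in the previous proof, and set $r=1-\sigma$ and $\kappa=1-\gamma\sigma/8$. The iteration reads $h_{n+1}=2rWh_n-r^2h_{n-1}+\sigma^2w_n$. Let $\cU_j$ be the Chebyshev polynomials of the second kind, with $\cU_{-1}=0$. Then
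\begin{equation}\label{eq:duhamel}
h_n=r^n\big(\cU_n(W)-r\,\cU_{n-1}(W)\big)h_0+\sigma^2\sum_{j=0}^{n-1}r^j\cU_j(W)w_{n-1-j}.
\end{equation}

For $t\in[0,\Lambda]$, write $1-t/\Lambda=\cos\theta$ with $\theta\in[0,\pi/2]$. Then $\sin^2\theta\geq t/\Lambda$ and $\cU_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$. At the point $\cos\theta$ we therefore have
\[
|\cU_j|\leq j+1,\qquad\sqrt t\,|\cU_j|\leq\sqrt\Lambda,\qquad|\cU_n-\cU_{n-1}|=\frac{|\cos((n+\frac12)\theta)|}{\cos(\theta/2)}\leq\sqrt2.
\]
Since $r/\kappa\leq\exp(-7\sigma/8)$, the first term of \eqref{eq:duhamel} has norm at most $r^n(\sqrt2+\sigma n)\|h_0\|_2\leq\sqrt2\kappa^n\|h_0\|_2$. For a secant $w$, the decomposition $w=(I-B)w+B^{1/2}B^{1/2}w$ and \eqref{eq:secant} give
\[
\|\cU_j(W)w\|_2\leq\big((j+1)\delta+\sqrt{2\Lambda}\big)\|w\|_2.
\]

Set $u_n=\|h_n\|_2+\|\xi\|_2$, $F_n=\sqrt2\kappa^n\|h_0\|_2+\|\xi\|_2$ and $c_j=\sigma^2r^j\big((j+1)\rho+\beta\sqrt{2\Lambda}\big)$. As $\|w_n\|_2\leq\beta u_n$, we get $u_n\leq F_n+\sum_{j<n}c_ju_{n-1-j}$. Using $\kappa-r=\sigma(1-\gamma/8)$ and $\sigma\beta\sqrt{2\Lambda}\leq\gamma/4$,
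\[
\sum_{j\geq0}\frac{c_j}{\kappa^{j+1}}=\frac{\sigma^2\rho\kappa}{(\kappa-r)^2}+\frac{\sigma^2\beta\sqrt{2\Lambda}}{\kappa-r}\leq\frac{1-3\gamma/4}{1-\gamma/4}\leq1-\frac\gamma2.
\]
Since $F_{n-1-j}\leq\kappa^{-j-1}F_n$, induction gives $u_n\leq2F_n/\gamma$. Finally,
\[
\|x_n-\bar x\|_2\leq u_n\leq\frac3\gamma\kappa^n\|x_0-\bar x\|_2+\frac5\gamma\|\xi\|_2.\qedhere
\]
\end{proof}

These results give a set-up of the kind requested in \cite{TA}: the data are perturbed, $\|A\|_\op$ is large, and the prior is restricted Lipschitz without being nearly orthogonal. GPGD restarts from a point of $\Sigma$ at each step, so it can remain at the stability level of a single gradient step. RED keeps the part of the iterate that lies outside the model, which lets it filter the perturbation over many steps.

Two questions remain open. What is the exact leading constant when $\delta>0$? As $\delta\beta\to1$, our lower bound on the coefficient of $\sqrt\Lambda/n$ grows like $\gamma^{-1/2}$, whereas the bound of Theorem~\ref{th:schedule} grows like $\gamma^{-2}$. Moreover, our lower bounds use worst-case perturbations. What is the optimal error at cost $n$ for white noise, as a function of the spectrum of $A$?

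\end{document}
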